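\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\tr}{\mathrm{tr}}

\title{A Two-Pass Zero-One Law for Streaming Sums of\\ Nonnegative Functions of Any Fixed Number of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which sums can be approximated in small space on a data stream? For functions of one variable, zero-one laws answer this question in nearly all cases. We study $\sum_{i=1}^n g(A_{i1},\ldots,A_{ik})$, where the entries of an $n\times k$ table $A$ arrive one at a time, each exactly once. Here $g$ is any nonnegative integer-valued function, possibly partial, with $g(0)=0$.

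For every fixed $k$, and for entries and function values of $n^{o(1)}$ bits, we prove a zero-one law with no exceptional class. The criterion is whether $g$ can be compared at every scale, with distortion $n^{o(1)}$, to a function of negative type. If it can, a non-uniform two-pass algorithm gives a $(1\pm\epsilon)$-approximation in space $\epsilon^{-2}n^{o(1)}$. If it cannot, no algorithm gives an $n^{o(1)}$-approximation with $n^{o(1)}$ passes and space, even when the order is random and the memory is quantum.

For a fixed $g$ the criterion is a lattice membership test. For growing alphabets we construct a hard partial function of three variables whose hardness is not witnessed by any short linear combination.
\end{abstract}

\section{Introduction}

Alon, Matias, and Szegedy~\cite{AMS} asked which functions of a stream's frequencies can be estimated in small space. For sums $\sum_i g(|f_i|)$, zero-one laws were proved for monotone $g$ in~\cite{BO,BC}. Braverman, Chestnut, Woodruff, and Yang~\cite{BCWY} extended them to every $g$ outside a class that they call nearly periodic. Their law has two passes in its simplest form, and its lower bounds need no deletions.

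The same paper raises the question for several variables~\cite[Section 1.1.4]{BCWY}. Each item now has $k$ attributes, and one wants the sum of a function of those attributes. It proposes packing the attributes into the digits of one integer. This transfers algorithms, but it need not transfer lower bounds, since a hard stream for the packed function may update a digit repeatedly and cause carries.

We answer the question for every fixed $k$ and two or more passes. The classification already holds on streams that reveal each attribute once, in uniformly random order. It shows that whenever such a sum is tractable at all, it is tractable by hashing each attribute into an abelian group and adding the results.

The new difficulty begins at $k=3$. The case $k=2$ concerns decomposable distances~\cite{GIM}, and it is within reach of information complexity and Poincar\'e inequalities~\cite{BJKS,AJP,AKR}. Now consider checking that $x_iy_iz_i=1$ for all $i$ in a fixed nonabelian group. Two players can do this with $O(1)$ bits of communication, however the entries are divided between them. We show that it is nevertheless polynomially hard on a stream.

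On the algorithmic side, the closest work is that of Pettie and Wang~\cite{PW} and Wang~\cite{Wang}. They sketch sums of L\'evy--Khintchine exponents, including multivariate ones in~\cite{PW}, and Wang conjectures that his harmonic sketch covers every tractable function of one variable. Our algorithm combines their Poisson construction with standard sampling and heavy hitter methods~\cite{CCF,IW,DLT}. Our main contribution is the converse for tables: every tractable function must be close to one of negative type.

The general reductions from streaming algorithms to linear sketches~\cite{LNW,HLY,JLY} do not give this converse. They use streams in which a coordinate is updated many times, and such reductions can fail on restricted streams~\cite{KP}. The \textsf{ShortLinearCombination} lower bound of~\cite{BCWY} also relies on updates that cancel. We obtain linear structure from the order of arrival instead. The tool is the swap norm of Bhangale, Khot, Liu, and Minzer~\cite{BKLM}, whose fourth power is the acceptance probability of the product test of Harrow and Montanaro~\cite{HM}.

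\subsection{Applications}

\paragraph{Row constraints.}
A database stored by columns may have to count the records that violate a constraint on several attributes. Take $g$ to be the indicator of a violation. Theorem~\ref{thm:fixed} determines the fixed constraints for which this count can be approximated in small space.

\paragraph{Multivariate likelihoods and distances.}
If $p$ is a distribution on rows with mode $0$, a discretization of $\log(p(0)/p(x))$ is an admissible $g$. So is a nonnegative coordinatewise measure of disagreement among $k$ vectors. We assume no monotonicity, symmetry, or translation invariance.

\subsection{Problem Definition}

Let $n,D\ge2$ and $\Sigma=\{0,\ldots,D-1\}$. Let $P\subseteq\Sigma^k$ contain the zero row, and let $g:P\to\{0,1,\ldots,2^b\}$ satisfy $g(0)=0$. The input is a table with rows $A_1,\ldots,A_n\in P$. The stream lists each of the $nk$ triples $(i,j,A_{ij})$ once, and all passes see the same order. The goal is to estimate
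\[G=\sum_{i=1}^n g(A_i).\]
An \emph{$\alpha$-approximation} lies in $[G/\alpha,\alpha G]$. An algorithm must succeed with probability at least $2/3$ on every table. In the \emph{random-order} model this probability includes a uniformly random ordering of the cells.

Since $g$ is arbitrary, algorithms are non-uniform. The update rule may depend on $n$, on $g$, and on the position in the stream, and \emph{space} is the memory carried from one item to the next. A quantum algorithm applies a channel to its memory for each item and measures at the end. Our lower bounds also allow free public coins. We write $p\ge1$ for the number of passes and $S\ge1$ for the space. The symbol $\log$ denotes the binary logarithm.

\subsection{Organization}

Section~\ref{sec:results} states the results, and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:law} proves the zero-one law. Section~\ref{sec:short} treats fixed functions and the limits of short linear combinations. Appendix~\ref{app:swap} proves the analytic estimate behind the lower bounds.

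\section{Our Results}\label{sec:results}

A \emph{row character} is a function $\chi(x)=\chi_1(x_1)\cdots\chi_k(x_k)$, where each $\chi_j$ maps $\Sigma$ to the complex unit circle and $\chi_j(0)=1$. The $\chi_j$ are otherwise arbitrary. Let $\calN$ be the cone of finite sums
\[\psi(x)=\sum_\chi w_\chi\,|1-\chi(x)|^2,\qquad w_\chi\ge0 .\]
We say that these functions have \emph{negative type}.

\begin{definition}\label{def:K}
For $\tau>0$, let $K(\tau)$ be the infimum of the numbers $K$ for which some $\psi\in\calN$ satisfies, on $P$,
\[\psi(x)\ge1\ \text{ whenever } g(x)\ge\tau,\qquad
\psi(x)\le K\Big(\frac{g(x)}{\tau}+\frac1n\Big)\ \text{ for all }x.\]
The \emph{distortion} of $g$ is $K_n(g)=\max\{1,\sup_\tau K(\tau)\}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $g$ be as in the problem definition.
\begin{enumerate}
\item[(a)] For $0<\epsilon\le1/2$, a classical two-pass algorithm computes a $(1\pm\epsilon)$-approximation to $G$, in every order, using $K_n(g)\,\epsilon^{-2}\,\poly(b,k,\log nD)$ bits.
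\item[(b)] Every classical or quantum algorithm that computes an $\alpha$-approximation to $G$ in random order satisfies
\[\alpha^2(pS)^3\ \ge\ K_n(g)\big/(\log nkD)^{O(k^2)}.\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Zero-One Law]\label{thm:law}
Fix $k$. Let $g_n$ be a sequence of functions of $k$ variables, as in the problem definition, with $b+\log D\le n^{o(1)}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $K_n(g_n)\le n^{o(1)}$.
\item[(ii)] For every $0<\epsilon\le1/2$, a classical two-pass algorithm computes a $(1\pm\epsilon)$-approximation in every order using $\epsilon^{-2}n^{o(1)}$ bits.
\item[(iii)] Some classical or quantum algorithm computes an $n^{o(1)}$-approximation in random order using $n^{o(1)}$ passes and $n^{o(1)}$ space.
\end{enumerate}
The theorem also holds with $n^{o(1)}$ replaced by $\polylog(n)$ throughout.
\end{theorem}

When $g$ does not depend on $n$, the criterion is a finite computation and the lower bound improves. For a row $x$, let $v(x)\in\Z^{[k]\times(\Sigma\setminus\{0\})}$ be the indicator vector of $\{(j,x_j):x_j\ne0\}$. Let $\Lambda_g$ be the lattice generated by $\{v(x):g(x)=0\}$.

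\begin{theorem}\label{thm:fixed}
Fix $k$, $D$, $P$, and $g$.
\begin{enumerate}
\item[(a)] If $v(q)\notin\Lambda_g$ whenever $g(q)>0$, then two passes and $\epsilon^{-2}\polylog(n)$ bits give a $(1\pm\epsilon)$-approximation. Otherwise, deciding whether $G=0$ requires $pS\ge\sqrt n/\polylog(n)$.
\item[(b)] If $g$ has the form $\sum_jg_j(x_j)$ on $P$, then one pass and $O(\log n)$ bits give $G$ exactly. Otherwise, computing $G$ exactly requires $pS\ge n/\polylog(n)$.
\end{enumerate}
The lower bounds hold in random order and for quantum algorithms. The polylogarithmic factors depend on $g$.
\end{theorem}

The exponent $1/2$ is optimal for quantum algorithms. One pass implements a query to a row, so Grover search~\cite{Grover} decides whether $G=0$ with $O(\sqrt n)$ passes and $O(\log n)$ qubits.

Part (a) is a deletion-free analogue of \textsf{ShortLinearCombination}. In~\cite{BCWY}, writing one frequency as a signed sum of $\ell$ others, with $\ell$ minimal, gives a lower bound of order $n/\ell^2$. One might expect short combinations to explain all hardness. With three variables they do not.

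\begin{theorem}\label{thm:long}
For all large $n$ there is a partial function $g$ of three variables, with $D=n^2+1$ and values in $\{0,1\}$, with the following properties. First, $K_n(g)=\Omega(n)$, so a constant-factor approximation requires $pS\ge n^{1/3}/\polylog(n)$. Second, no $v(q)$ with $g(q)=1$ is an integer combination of fewer than $n$ vectors $v(x)$ with $g(x)=0$.
\end{theorem}

We do not classify one-pass $(1\pm\epsilon)$-approximation, for which the one-variable law already needs an additional predictability condition~\cite{BCWY}. We also leave open the gap between $K_n(g)^{1/3}$ and $K_n(g)$, and whether the dependence on $k$ in Theorem~\ref{thm:main}(b) can be made polynomial.

\section{Preliminaries}\label{sec:prelim}

Averaging $\frac12|1-\chi|^2$ over all $\pm1$-valued row characters gives the indicator of $x\ne0$. Hence $K_n(g)\le n$.

For a signed or complex measure $\mu$ on $P$, write $\mu[f]=\sum_x\mu(x)f(x)$, and let $\mu^j$ be its $j$th column marginal. Suppose $\mu$ is a distribution with $\mu(0)\ge1/2$. For a row character $\chi$, put $\sigma^2=\mu[|1-\chi|^2]$. Then
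\[1-|\mu[\chi]|^2=\tfrac12\,\E_{x,y\sim\mu}|\chi(x)-\chi(y)|^2\ge\mu(0)\,\sigma^2,\]
and therefore
\begin{equation}\label{eq:damp}
|\mu[\chi]|\le1-\sigma^2/4 .
\end{equation}

Large distortion is witnessed by a Poincar\'e inequality. This is the usual duality for embeddings, used for sketching in~\cite{AKR}.

\begin{lemma}\label{lem:dual}
Suppose $K(\tau)>100\alpha^2K$, where $K>0$ and $\alpha\ge1$. Then there are distributions $\mu$ on $P$ and $\nu$ on $\{g\ge\tau\}$ such that
\[\mu(0)\ge\frac12,\qquad \mu[g]\le\frac{\tau}{100\alpha^2n},\qquad
\nu[\psi]\le\frac nK\,\mu[\psi]\quad\text{for all }\psi\in\calN .\]
\end{lemma}

\begin{proof}
Let $K_0=100\alpha^2K$, $w=g/\tau+1/n$, and $H=\{g\ge\tau\}$. The convex set of vectors $\big((\psi-1)|_H,\,(K_0w-\psi)|_P\big)$, for $\psi\in\calN$, misses the open positive orthant. So there are nonnegative measures $\nu$ on $H$ and $\mu'$ on $P$, not both zero, with
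\[\nu[\psi-1]+\mu'[K_0w-\psi]\le0\qquad\text{for all }\psi\in\calN .\]
Taking $\psi=0$ gives $K_0\mu'[w]\le\nu[1]$. Since $w>0$, we have $\nu\neq0$, and we normalize so that $\nu[1]=1$. Scaling $\psi$ to infinity gives $\nu[\psi]\le\mu'[\psi]$.

Since $\mu'[w]\le1/K_0$, the measure $(K/n)\mu'$ has mass at most $1/100$ and integrates $g$ to at most $\tau/(100\alpha^2n)$. Obtain $\mu$ from it by placing the missing mass at $0$.
\end{proof}

\subsection{Split Functions}

Let $I$ be a set of at most $N$ cells, where $N\ge2$. A \emph{character} on $\Sigma^I$ is a product $\prod_{c\in I}\chi_c(x_c)$ of functions of modulus one. Let $\|F\|_{\mathrm A}$ be the minimum of $\sum|w_\chi|$ over all representations $F=\sum w_\chi\chi$.

Call $\Phi:\Sigma^I\to\mathbb C$ a \emph{split function} if
\[\Phi(x)=\E_J\big[f_J(x_J)\,h_J(x_{I\setminus J})\big],\qquad |f_J|,|h_J|\le1,\]
where $J$ is a uniformly random subset of $I$.

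\begin{lemma}\label{lem:split}
There is $a=O(\log^2 ND)$ such that the following holds. For every split function $\Phi$, every product distribution $\pi$ on $\Sigma^I$, and every $0<\eta\le1/2$, some $\widetilde\Phi$ satisfies
\[\|\widetilde\Phi\|_{\mathrm A}\le(N/\eta)^a\qquad\text{and}\qquad\E_\pi|\Phi-\widetilde\Phi|\le\eta .\]
\end{lemma}

The proof is in Appendix~\ref{app:swap}. We also use A.~A.~Markov's inequality: a real polynomial $Q$ of degree $d$ satisfies $\max_{[0,T]}|Q'|\le(2d^2/T)\max_{[0,T]}|Q|$.

\section{The Zero-One Law}\label{sec:law}

\subsection{Our Techniques}

A function $\psi\in\calN$ defines a random row character whose mean is $e^{-\psi}$. The product of such characters over a set of rows can be maintained entry by entry. It reveals whether the set contains a row with large $g$. The first pass uses this to locate sampled rows, and the second pass reads them.

For the lower bound, cut the stream into $r=O(k^2)$ consecutive groups. Most rows have at most one entry in each group. If the rows are independent, the entries that these rows contribute to any one group are independent too, however strongly the columns are correlated. Next cut each group in two. As in~\cite{CCM}, the random order makes this a random partition, so the algorithm acts on the group through split functions. Lemma~\ref{lem:split} then replaces the algorithm by a combination of characters.

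Finally, draw rows from the distribution $\mu$ of Lemma~\ref{lem:dual} and plant about $t$ rows from $\nu$. The Poincar\'e inequality bounds the growth of every character's mean for complex $t$. The acceptance probability is therefore close to a polynomial of low degree on a long interval. It must also jump between $t=0$ and $t=5$, which contradicts Markov's inequality. This last step follows the polynomial method of~\cite{NS,Razborov}.

\subsection{Two Pass Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $K=K_n(g)$, $\lambda=100/\epsilon^2$, and $h=b+\lceil\log n\rceil+1$. We first allow unlimited randomness.

\emph{The estimator.} For each $\Theta\in\{1,2,4,\ldots,2^{h-1}\}$, draw independent uniform values $u_1,\ldots,u_n\in[\Theta]$ and set
\[\widehat G_\Theta=\sum_{i:\ g(A_i)\ge u_i}\max\{g(A_i),\Theta\}.\]
This has mean $G$ and variance at most $\Theta G$, and $\widehat G_1=G$. Output $\widehat G_\Theta$ for the largest $\Theta$ with $\widehat G_\Theta\ge\lambda\Theta$, or output $\widehat G_1$ if there is no such $\Theta$.

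Let $\Theta^*$ be the largest $\Theta$ with $\lambda\Theta\le G/2$, or $1$ if there is none. Then $G<4\lambda\Theta^*$. By Chebyshev's inequality, a value with $\lambda\Theta>2G$ passes the test with probability at most $4G/(\lambda^2\Theta)$. These probabilities sum to at most $4/\lambda\le0.01$. At most three other values satisfy $\Theta\ge\Theta^*$. Each of them has $|\widehat G_\Theta-G|>\epsilon G$ with probability at most $2/(\lambda\epsilon^2)=0.02$. Outside these events, either $\Theta^*$ passes the test or $\Theta^*=1$, and the output is correct. So it suffices to recover the sampled rows for all $\Theta\ge\Theta^*$.

\emph{Random characters.} For each power of two $\tau$, choose $\psi_\tau=\sum_\chi w_\chi|1-\chi|^2$ as in Definition~\ref{def:K}, with $2K$ in place of $K$. Following~\cite{PW,Wang}, let
\[\omega=\prod_\chi\chi^{Y_\chi-Y'_\chi},\]
where the $Y_\chi,Y'_\chi$ are independent Poisson variables of mean $w_\chi$. Then $\omega$ is a row character, and
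\[\E\,\omega(x)=\exp\Big(\sum_\chi w_\chi\big(\chi(x)+\overline{\chi(x)}-2\big)\Big)=e^{-\psi_\tau(x)}.\]

\emph{First pass.} Fix $\Theta$ and a power of two $\tau\le\Theta$, and let $I=\{i:\tau\le u_i<2\tau\}$. Every sampled row in $I$ has $g(A_i)\ge\tau$. For $\Theta\ge\Theta^*$,
\[\E\sum_{i\in I}\psi_\tau(A_i)\le\frac\tau\Theta\cdot2K\Big(\frac G\tau+1\Big)\le10K\lambda .\]
With probability $0.99$, all of these sums are at most $U=\lceil1000K\lambda h^2\rceil$. Assume this holds.

Hash $I$ into $10U$ buckets, and give each row an independent copy $\omega_i$ of $\omega$. Each bucket maintains the product of $\omega_i(A_i)$ over its rows. Round the argument of each single-entry factor to a multiple of $2\pi/(100nk)$. A bucket is then a counter modulo $100nk$, and its value is perturbed by less than $0.05$.

Before rounding, the bucket of row $i$ has mean at most $1/e$ if $g(A_i)\ge\tau$. If $\psi_\tau(A_i)\le0.1$, its mean is at least $1-0.1-U/(10U)=0.8$. Run $O(\log nh)$ independent repetitions, and flag $i$ if the average real part of its buckets is at most $0.6$. By Hoeffding's inequality, with probability $0.99$ the following holds for all $\Theta\ge\Theta^*$ and all $\tau$: every sampled row is flagged, and every flagged row has $\psi_\tau>0.1$. In particular, at most $10U$ rows are flagged for each such pair.

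\emph{Second pass.} For each pair $(\Theta,\tau)$, store the entries of the first $10U$ flagged rows, and then evaluate the estimator. The total space is $K\epsilon^{-2}\poly(b,k,\log nD)$, and the error probability is below $0.1$.

The output does not depend on the order, and there are at most $D^{nk}$ tables. By a Chernoff bound and a union bound, as in~\cite{Newman}, it suffices to choose the random string from a fixed list of $O(nk\log D)$ strings. The algorithm stores its index.
\end{proof}

\subsection{Lower Bounds}

\begin{lemma}\label{lem:structure}
Partition $N\ge2$ cells into groups $C_1,\ldots,C_r$. Present the groups consecutively, each in an independent uniformly random order. Suppose an algorithm with $p$ passes and space $S$ outputs a complex number of modulus at most one, and let $O(x)$ be its expected output on $x\in\Sigma^N$. Let $\pi_u$ be a product distribution on $\Sigma^{C_u}$ for each $u$. For $0<\eta\le1/2$, set
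\[L=(C\log ND)^{3r}\,\big(pS+\ln(1/\eta)\big),\]
where $C$ is a sufficiently large absolute constant.

Then there are a function $F$ with $\|F\|_{\mathrm A}\le e^L$, and functions $\err_u:\Sigma^{C_u}\to[0,e^L]$ with $\E_{\pi_u}\err_u\le\eta$, such that
\[|O(x)-F(x)|\le\sum_{u=1}^r\err_u(x_{C_u})\qquad\text{for every }x.\]
\end{lemma}

\begin{proof}
The conclusion is preserved by averaging, so fix the public coins. A classical algorithm is a special case of a quantum one.

Generate the order of $C_u$ as follows. Choose a uniform subset $J_u\subseteq C_u$, list it in random order, and then list its complement in random order. This divides the stream into $2r$ segments.

After each segment of each pass, expand the memory's density matrix in the $4^S$ matrix units. In this basis, the coefficients of a channel and of the output functional have modulus at most one. Fix the matrix unit at each of the $2rp$ boundaries. For each segment, multiply its $p$ coefficients and average over its internal order. Given the sets $J_u$, these orders are independent, and the $J_u$ are themselves independent. Hence
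\[O(x)=\sum_{\kappa=1}^M\ \prod_{u=1}^r\Phi_{\kappa,u}(x_{C_u}),\qquad M=4^{2rpS},\]
where each $\Phi_{\kappa,u}$ is a split function.

Let $a$ be as in Lemma~\ref{lem:split}. Define recursively
\[\eta_u=\frac{\eta}{MR_1\cdots R_{u-1}},\qquad R_u=(N/\eta_u)^a .\]
Approximate $\Phi_{\kappa,u}$ under $\pi_u$ to error $\eta_u$ by a function $\widetilde\Phi_{\kappa,u}$ with $\|\widetilde\Phi_{\kappa,u}\|_{\mathrm A}\le R_u$. Put
\[F=\sum_\kappa\prod_u\widetilde\Phi_{\kappa,u},\qquad
\err_u=R_1\cdots R_{u-1}\sum_\kappa|\Phi_{\kappa,u}-\widetilde\Phi_{\kappa,u}| .\]
We have $|\Phi_{\kappa,u}|\le1$ and $|\widetilde\Phi_{\kappa,u}|\le R_u$. Replacing the factors one at a time, in the order $u=1,\ldots,r$, proves the pointwise inequality. The choice of $\eta_u$ gives $\E_{\pi_u}\err_u\le\eta$.

The numbers $B_u=(MN/\eta)R_1\cdots R_u$ satisfy $B_u=B_{u-1}^{1+a}$. So $\ln B_r=(1+a)^r\ln(MN/\eta)\le L$. Finally, $B_r$ bounds both $\|F\|_{\mathrm A}$ and every $\err_u$.
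\end{proof}

For a given integer $r\ge1$, and with $C$ as above, set
\begin{equation}\label{eq:ms}
s=pS+\ln(100r),\qquad m=\big\lceil11\,(C\log nkD)^{3r}\big\rceil .
\end{equation}

\begin{lemma}[Planting]\label{lem:plant}
Suppose an algorithm with $p$ passes and space $S$ computes an $\alpha$-approximation in random order. Let $T\ge5$, and let $\mu_t=\mu+t\Delta$ be a distribution on $P$ for every $t\in[0,T]$. Assume the following.
\begin{enumerate}
\item[(1)] For every $j$ and $t\in[0,T]$, the marginal $\mu_t^j$ has a density with respect to $\mu^j$, whose $m$th moment under $\mu^j$ is at most $e^{ms/n}$.
\item[(2)] $|\mu[\chi]+z\Delta[\chi]|\le e^{ms/n}$ for every row character $\chi$ and every complex $z$ with $|z|\le2T$.
\item[(3)] For some $\tau>0$, we have $\mu[g]\le\tau/(100\alpha^2n)$ and $\mu_5\{g\ge\tau\}\ge5/n$.
\item[(4)] The total variation distance between $\mu_5$ and $\mu$ is at most $r/(50k^2n)$.
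\end{enumerate}
Then $T=O(m^2s^2)$.
\end{lemma}

\begin{proof}
Give each cell an independent uniform label in $[r]$. List the cells by label, breaking ties at random. This order is uniformly random. Call a row \emph{spread} if its $k$ labels are distinct. A row fails to be spread with probability at most $k^2/(2r)$.

In experiment $t$, draw the spread rows from $\mu_t$ and the other rows from $\mu$, all independently. Let $A(t)$ be the probability that the algorithm's estimate is at least $\tau/\alpha$.

\emph{The function $A$ jumps.} At $t=0$ the table is independent of the order. By (3), $G<\tau/\alpha^2$ with probability at least $0.99$. Thus $A(0)\le1/3+0.01$.

By (4), experiment $5$ is within total variation distance $0.01$ of the experiment in which all rows are drawn from $\mu_5$, independently of the order. There $G\ge\tau$ with probability at least $1-e^{-5}>0.99$. Thus $A(5)\ge2/3-0.02$, and
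\begin{equation}\label{eq:jump}
A(5)-A(0)\ge0.3 .
\end{equation}

\emph{The function $A$ is nearly a polynomial of low degree.} Condition on the labels and on the values of the rows that are not spread. Let $C_u$ be the set of cells with label $u$. It contains at most one cell of each spread row. So its law $\pi_{u,t}$ in experiment $t$ is a product distribution. By (1), the density of $\pi_{u,t}$ with respect to $\pi_{u,0}$ has $L_m$ norm at most $e^s$.

Apply Lemma~\ref{lem:structure} to the indicator of acceptance, with $\pi_u=\pi_{u,0}$ and $\eta=e^{-10s}$. Then $L\le ms$. By H\"older's inequality,
\[\E_{\pi_{u,t}}\err_u\le e^s\,\big(\E_{\pi_{u,0}}\err_u\big)^{1-1/m}(\max\err_u)^{1/m}
\le e^s\,e^{-5s}\,e^s\le\frac{0.01}{r}.\]
So on $[0,T]$ the conditional acceptance probability is within $0.01$ of the conditional mean $H(t)$ of $F$.

On the spread rows, each character in $F$ is a constant of modulus one times a product of row characters $\chi^{(i)}$. Its mean is that constant times $\prod_i\big(\mu[\chi^{(i)}]+t\Delta[\chi^{(i)}]\big)$. So $H$ is a polynomial, and (2) gives $|H(z)|\le e^{2ms}$ for $|z|\le2T$.

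Let $d=\lceil4ms\rceil$. By Cauchy's estimates, deleting the terms of $H$ of degree above $d$ changes it by at most $e^{2ms}2^{-d}\le0.01$ on $[0,T]$. Take real parts and average over the conditioning. This gives a real polynomial $Q$ of degree at most $d$ with $|Q-A|\le0.02$ on $[0,T]$.

By \eqref{eq:jump}, $Q'\ge0.052$ somewhere in $[0,5]$. Since $|Q|\le1.02$ on $[0,T]$, Markov's inequality gives $T\le40d^2$.
\end{proof}

\subsection{Zero-One Law Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $K_n(g)>1$. Let $K=K_n(g)/(200\alpha^2)$, so that $K\le n$. Take $\tau$, $\mu$, and $\nu$ from Lemma~\ref{lem:dual}. Let $r=250k^2$, define $s$ and $m$ by \eqref{eq:ms}, and put
\[\Delta=\frac{\nu-\mu}{n},\qquad T=\sqrt{\frac{Ks}{2m}} .\]
We show that $K=O(m^5s^3)$, which implies the theorem. This is immediate if $K<2ms$ or $T<5$, so assume otherwise. Then $T\le K/(2m)\le n$, and $\mu_t$ is a distribution for $t\in[0,T]$. Conditions (3) and (4) of Lemma~\ref{lem:plant} hold because $\mu_5=(1-5/n)\mu+(5/n)\nu$.

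For (1), fix a column $j$ and a symbol $c\ne0$. Apply Lemma~\ref{lem:dual} to $|1-\chi|^2$, where $\chi(x)=-1$ if $x_j=c$ and $\chi(x)=1$ otherwise. This gives $\nu^j(c)\le(n/K)\mu^j(c)$. Since $\mu^j(0)\ge1/2$, we have $\nu^j\le(2n/K)\mu^j$ at every symbol.

The density in (1) is $1+y$, where $y=(t/n)(\nu^j/\mu^j-1)$. Under $\mu^j$,
\[\E y=0,\qquad |y|\le\frac{2T}{K}\le\frac1m,\qquad \E y^2\le\frac{2T^2}{nK}=\frac{s}{mn}.\]
Hence $\E(1+y)^m\le\E e^{my}\le1+m^2\,\E y^2\le e^{ms/n}$.

For (2), let $\sigma^2=\mu[|1-\chi|^2]$. Lemma~\ref{lem:dual} and the Cauchy--Schwarz inequality give
\[|\nu[\chi]-\mu[\chi]|\le\nu[|1-\chi|]+\mu[|1-\chi|]\le2\sigma\sqrt{n/K}.\]
Together with \eqref{eq:damp}, this shows that for $|z|\le2T$,
\[|\mu[\chi]+z\Delta[\chi]|\le1-\frac{\sigma^2}4+\frac{2|z|\sigma}{\sqrt{nK}}
\le1+\frac{4|z|^2}{nK}\le1+\frac{8s}{mn}\le e^{ms/n}.\]

Lemma~\ref{lem:plant} now gives $Ks/(2m)=T^2=O(m^4s^4)$, as required.
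\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Theorem~\ref{thm:main}(a) shows that (i) implies (ii). Taking $\epsilon=1/2$ shows that (ii) implies (iii). Since $k$ is fixed, Theorem~\ref{thm:main}(b) shows that (iii) implies (i). All losses are polynomial, so the same argument proves the polylogarithmic version.
\end{proof}

\section{Short Linear Combinations and Their Limits}\label{sec:short}

Row characters are exactly the maps $x\mapsto\gamma(v(x))$, where $\gamma$ is a homomorphism from $\Z^{[k]\times(\Sigma\setminus\{0\})}$ to the unit circle.

\subsection{Fixed Functions}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Suppose $v(q)\notin\Lambda_g$ whenever $g(q)>0$. Homomorphisms to the circle separate the points of the quotient by $\Lambda_g$. So for each such $q$, some row character $\chi_q$ equals $1$ on the zeros of $g$ and has $\chi_q(q)\ne1$. A constant multiple of $\sum_q|1-\chi_q|^2$ is then at least $1$ where $g>0$, and it vanishes where $g=0$. Use this function for $\tau\le\max g$, and use $\psi=0$ for larger $\tau$. Thus $K_n(g)=O(1)$, and Theorem~\ref{thm:main}(a) applies.

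Otherwise, $v(q)=\sum_xc_xv(x)$ for some $q$ with $g(q)>0$. Here the $c_x$ are integers, and $x$ ranges over nonzero rows with $g(x)=0$. Let $\ell=\sum_x|c_x|\ge1$. Writing $\delta_x$ for a point mass, set
\[\mu=\frac{\delta_0}2+\sum_x\frac{|c_x|}{2\ell}\,\delta_x,\qquad
n\Delta=(\delta_q-\delta_0)-\sum_xc_x(\delta_x-\delta_0),\qquad T=\frac{n}{40\ell^2}.\]
Then $\mu_t$ is a distribution for $t\in[0,T]$, and $T\ge5$ for large $n$.

An algorithm that decides whether $G=0$ gives an $\alpha$-approximation with $\alpha=n2^b$. We check Lemma~\ref{lem:plant} with $r=250k^2(\ell+1)$. Condition (1) holds because the column marginals of $\Delta$ vanish. Condition (3) holds with $\tau=1$, since $\mu[g]=0$. Condition (4) holds because the distance is at most $5(\ell+1)/n$.

For (2), write $\chi(x)=e^{\mathrm i\theta_x}$ with $|\theta_x|\le\pi$. Then $\chi(q)=\exp(\mathrm i\sum_xc_x\theta_x)$, so the terms of $\Delta[\chi]$ that are linear in $\theta$ cancel. With $\sigma^2=\mu[|1-\chi|^2]$, and using $|\theta|\le\frac\pi2|1-e^{\mathrm i\theta}|$, we get
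\[n|\Delta[\chi]|\le\frac12\Big(\sum_xc_x\theta_x\Big)^2+\frac12\sum_x|c_x|\theta_x^2
\le\ell\sum_x|c_x|\theta_x^2\le5\ell^2\sigma^2 .\]
By \eqref{eq:damp}, $|\mu[\chi]+z\Delta[\chi]|\le1$ for $|z|\le2T$. Lemma~\ref{lem:plant} gives $n=O(\ell^2m^2s^2)$, and $m=\polylog(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
If $g=\sum_jg_j$ on $P$, the $g_j$ may be taken rational, and one counter suffices.

Otherwise $g(x)$ is not a linear function of $v(x)$. So there are integers $c_x$ with $\sum_xc_xv(x)=0$ and $\beta:=\sum_xc_xg(x)\ne0$. Let $\omega=e^{\pi\mathrm ig/\beta}$. Then $\prod_x\omega(x)^{c_x}=-1$, whereas $\prod_x\chi(x)^{c_x}=1$ for every row character. So $\omega$ is not a row character on $P$. Let $\mu$ be uniform on $P$. Since $\omega(0)=1$, compactness gives $c>0$ with $|\mu[\chi\overline\omega]|\le1-c$ for all row characters $\chi$.

Draw all rows independently from $\mu$, and replace the algorithm's output $\widehat G$ by $e^{\pi\mathrm i\widehat G/\beta}$. Its correlation with $\prod_i\omega(A_i)$ has real part at least $1/3$.

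Label the cells as in Lemma~\ref{lem:plant}, with $r=50k^2$. With probability at least $0.98$, at least half of the rows are spread. Condition on such labels and on the rows that are not spread. Apply Lemma~\ref{lem:structure} with $\eta=0.01/r$, taking $\pi_u$ to be the conditional law of group $u$. The conditional correlation has modulus at most $e^L(1-c)^{n/2}+0.01$. Hence $1/3\le e^L(1-c)^{n/2}+0.03$, and $L=\Omega(n)$.
\end{proof}

The example from the introduction shows that two-party reductions cannot prove part (a).

\begin{proposition}
Fix a finite nonabelian group $\Gamma$, whose identity $1$ plays the role of the symbol $0$. Deciding whether $x_iy_iz_i=1$ in all $n$ rows requires $pS\ge\sqrt n/\polylog(n)$, even in random order. However, for every division of the cells between two players, the problem has a public-coin protocol with $O(1)$ bits.
\end{proposition}

\begin{proof}
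Let $g$ be the indicator of $xyz\ne1$. Let $u_j(x)$ be the class modulo $\Lambda_g$ of the basis vector $(j,x)$, with $u_j(1)=0$. Then $u_1(x)+u_2(y)+u_3((xy)^{-1})=0$ for all $x,y$. Setting $y=1$ or $x=1$ gives $u_1(x)=u_2(x)=-u_3(x^{-1})$. So $u_1$ is a homomorphism to an abelian group, and it vanishes on some commutator $c\ne1$. Thus $v(c,1,1)\in\Lambda_g$, and Theorem~\ref{thm:fixed}(a) applies.

For the protocol, each player checks the rows that she holds entirely. In every other row, one player holds two entries and computes the required value of the third. One equality test compares all of these values with the actual ones.
\end{proof}

\subsection{Hardness Without Short Combinations}

We use the code sparsification theorem of Khanna, Putterman, and Sudan~\cite{KPS}. For every binary linear code of dimension at most $d$, there are nonnegative weights on at most $d\,\polylog(d)$ coordinates that preserve the Hamming weight of every codeword within a factor $1\pm\frac12$.

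\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $d=n^2$. Choose a family $E$ of $M=\lceil d^{1.1}\rceil$ independent uniform triples in $[d]^3$. If no symbol occurs exactly once among some $t$ of the triples, then they use at most $3t/2$ symbols. For $1\le t\le n$, the probability that such $t$ triples exist is at most
\[\Big(\frac{eM}{t}\Big)^te^{3t/2}\Big(\frac{3t}{2d}\Big)^{3t/2}\le\big(O(d^{-0.15})\big)^t .\]
These probabilities sum to $o(1)$. Fix $E$ so that every nonempty subfamily of at most $n$ triples has a symbol occurring exactly once. In particular, the triples are distinct.

For $\varsigma\in\{\pm1\}^d$, write $\varsigma(x)=\varsigma_{x_1}\varsigma_{x_2}\varsigma_{x_3}$. The words $(\varsigma(x))_{x\in E}$ form a binary linear code of dimension at most $d$. Let $w$ be the weights of a sparsifier, with support $E_0$. For large $n$ we have $|E_0|\le M/2$. Taking $\varsigma\equiv-1$ shows that $\sum_xw_x\le3M/2$.

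Set $g=1$ on $E\setminus E_0$. Set $g=0$ on $E_0$, on the zero row, and on the rows $(c,c,0)$, $(c,0,c)$, $(0,c,c)$ for $c\in[d]$. These rows form $P$.

Suppose $g(q)=1$ and $v(q)$ is an integer combination of vectors $v(x)$ with $g(x)=0$. Identify the three columns and reduce modulo two. The zeros of $g$ outside $E_0$ disappear. What remains is a subfamily of $E$, containing $q$, in which every symbol occurs an even number of times. It has more than $n$ members, which proves the second claim.

For the first claim, fix a row character $\chi$. Let $\delta(c)$ be the sum of $|1-\chi|^2$ over the three rows $(c,c,0)$, $(c,0,c)$, $(0,c,c)$. We have
\[\chi_1(c)^2=\frac{\chi(c,c,0)\,\chi(c,0,c)}{\chi(0,c,c)},\qquad
\chi_2(c)=\frac{\chi(c,c,0)}{\chi_1(c)},\qquad\chi_3(c)=\frac{\chi(c,0,c)}{\chi_1(c)} .\]
So the sign $\varsigma_c$ nearest to $\chi_1(c)$ satisfies $|\chi_j(c)-\varsigma_c|^2=O(\delta(c))$ for all $j$. For $x\in E$, put $\delta(x)=\sum_j\delta(x_j)$. Then $|\chi(x)-\varsigma(x)|^2=O(\delta(x))$. Pass from $\chi$ to $\varsigma$, apply the sparsifier, and pass back. This gives
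\[\sum_{x\in E}|1-\chi(x)|^2\le O(1)\Big(\sum_{x\in E_0}w_x\big(|1-\chi(x)|^2+\delta(x)\big)+\sum_{x\in E}\delta(x)\Big).\]

The right side is a fixed nonnegative combination, of total weight $O(M)$, of values of $|1-\chi|^2$ at zeros of $g$. By linearity, the inequality extends to every $\psi\in\calN$. If $\psi$ satisfies Definition~\ref{def:K} at $\tau=1$ with constant $K$, it follows that $M/2\le O(M)\,K/n$. Hence $K_n(g)=\Omega(n)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AMS} N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.

\bibitem{AJP} A. Andoni, T. S. Jayram, and M. P\u{a}tra\c{s}cu. Lower bounds for edit distance and product metrics via Poincar\'e-type inequalities. SODA 2010.

\bibitem{AKR} A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC 2015.

\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. FOCS 2002.

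\bibitem{BKLM} A. Bhangale, S. Khot, Y. P. Liu, and D. Minzer. On approximability of satisfiable $k$-CSPs: VI. arXiv:2411.15133.

\bibitem{BC} V. Braverman and S. R. Chestnut. Universal sketches for the frequency negative moments and other decreasing streaming sums. arXiv:1408.5096.

\bibitem{BCWY} V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS 2016. arXiv:1601.07473.

\bibitem{BO} V. Braverman and R. Ostrovsky. Zero-one frequency laws. STOC 2010.

\bibitem{CCM} A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. STOC 2008.

\bibitem{CCF} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

\bibitem{DLT} N. Duffield, C. Lund, and M. Thorup. Learn more, sample less: control of volume and variance in network measurement. IEEE Transactions on Information Theory, 2005.

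\bibitem{Grover} L. K. Grover. A fast quantum mechanical algorithm for database search. STOC 1996.

\bibitem{GIM} S. Guha, P. Indyk, and A. McGregor. Sketching information divergences. COLT 2007.

\bibitem{HM} A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimisation. arXiv:1001.0017.

\bibitem{HLY} K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019.

\bibitem{IW} P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

\bibitem{JLY} C. Jiang, Y. Liu, and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

\bibitem{KP} J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.

\bibitem{KPS} S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. SODA 2024.

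\bibitem{LNW} Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.

\bibitem{Newman} I. Newman. Private vs.\ common random bits in communication complexity. Information Processing Letters, 1991.

\bibitem{NS} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.

\bibitem{PW} S. Pettie and D. Wang. A unified construction of streaming sketches via the L\'evy-Khintchine representation theorem. arXiv:2410.17426.

\bibitem{Razborov} A. A. Razborov. Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics, 2003.

\bibitem{Wang} D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.

\end{thebibliography}

\appendix

\section{Approximating Split Functions}\label{app:swap}

Lemma~\ref{lem:split} is dual to an inverse theorem for the swap norm. The inverse theorem of~\cite{BKLM} has correlation $\exp(-\varepsilon^{-O(1)})$, after a random restriction. We need $\varepsilon$ to be exponentially small in the space of the algorithm, but we can afford a dependence on $N$ and $D$. We prove such a version here. The strategy of increasing the swap norm step by step comes from~\cite{BKLM}. Averaging over random product vectors is used in~\cite{HM}.

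\subsection{The Swap Norm}

Let $\mathcal H=\bigotimes_{i\in I}\mathcal H_i$ be a tensor product of complex Hilbert spaces, with $|I|\le N$ and $\dim\mathcal H_i\le D$. If $I$ is empty, then $\mathcal H=\mathbb C$. On $\mathcal H\otimes\mathcal H$, let $\mathsf S_i$ exchange the two copies of $\mathcal H_i$. For $B\subseteq I$, define the orthogonal projection $\Pi_B=\prod_{i\in B}(1+\mathsf S_i)/2$.

View $\xi\in\mathcal H$ as a matrix $M_J(\xi)$ across the cut $(J,I\setminus J)$. The \emph{swap norm} is given by
\[\|\xi\|_\sw^4=\|\Pi_I(\xi\otimes\xi)\|^2=\E_J\|M_J(\xi)\|_4^4 .\]
Here $J$ is uniform and $\|\cdot\|_4$ is the Schatten $4$-norm. The second equality follows by expanding $\Pi_I$. It shows that $\|\cdot\|_\sw$ is a norm and that $\|\xi\|_\sw\le\|\xi\|$.

Let $\|\xi\|_\pr$ be the largest modulus of the inner product of $\xi$ with a unit product vector. Both norms are invariant under tensor products of unitaries.

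A \emph{center} is a choice of unit vectors $\phi_i\in\mathcal H_i$. Given a center, let $X_i$ be the projection onto $\phi_i^\perp$ in factor $i$, and let $X_B=\sum_{i\in B}X_i$. A vector has \emph{degree at most $d$} if, for some center, it is a sum of eigenvectors of $X_I$ with eigenvalues at most $d$. Vectors of degree zero are product vectors.

Each $e^{\mathrm i\theta X_B}$ is a product of unitaries. Integrating over $\theta$ gives two facts.
\begin{enumerate}
\item[(F1)] Projection onto one eigenspace of $X_B$ increases neither norm. So any spectral projection of $X_B$ increases either norm by a factor of at most $N+1$.
\item[(F2)] For an integer $d\ge1$, the operator $(1-X_I/d)_+$ is an average of product unitaries against the Fej\'er kernel. So
\[V=2\big(1-X_I/(2d)\big)_+-\big(1-X_I/d\big)_+\]
increases either norm by a factor of at most $3$. Also $0\preceq V\preceq1$, and $V$ equals $1$ on eigenvalues at most $d$ and $0$ on eigenvalues at least $2d$.
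\end{enumerate}

For $\xi\ne0$, put $q(\xi)=\|\xi\|_\sw/\|\xi\|$ and $\kappa(\xi)=\|\xi\|_\pr/\|\xi\|_\sw$.

\begin{lemma}\label{lem:step}
There is an absolute constant $c>0$ with the following property. Suppose $\xi\ne0$ has degree at most $d$, for an integer $d\ge1$. Then there are an integer $d'\ge0$ and a nonzero vector $\xi'$ of degree at most $d'$, on a subset of the factors, such that $\kappa(\xi')\le(ND)^{O(1)}\kappa(\xi)$ and
\[d'=0\qquad\text{or}\qquad q(\xi')/d'\ge(1+c)\,q(\xi)/d .\]
\end{lemma}

\begin{proof}
Normalize so that $\|\xi\|=1$, and let $X$ refer to a center that witnesses the degree bound. Let $\rho_i=M_{\{i\}}(\xi)M_{\{i\}}(\xi)^*$, and let $\lambda_i$ be its largest eigenvalue.

\emph{Case 1: $\sum_i(1-\lambda_i)\le d/768$.} Take top eigenvectors of the $\rho_i$ as a second center, with operator $X'_I$. Then $\langle\xi,X_I'\xi\rangle\le d/768$. Write $\xi=\xi_0+\xi_1$, where $\xi_0$ is the part on which $X'_I\le d/12$. Then $\|\xi_1\|^2\le12/768$, so $\|\xi_1\|\le1/8$.

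If $\|\xi_0\|_\sw\ge\|\xi\|_\sw/6$, take $\xi'=\xi_0$ and $d'=\lfloor d/12\rfloor$. Then $q(\xi')\ge q(\xi)/6$.

Otherwise, apply (F2) with the original center. Since $\xi=V\xi_0+V\xi_1$, we get $\|V\xi_1\|_\sw\ge\|\xi\|_\sw/2$, while $\|V\xi_1\|\le1/8$. Take $\xi'=V\xi_1$ and $d'=2d$. Then $q(\xi')\ge4q(\xi)$.

In both situations, either $d'=0$ or the ratio $q/d$ at least doubles. By (F1) and (F2), $\kappa$ grows by a factor of at most $6(N+1)$.

\emph{Case 2: $\sum_i(1-\lambda_i)>d/768$.} Measure the commuting projections $1-\Pi_{\{i\}}$ on $\xi\otimes\xi$, and let $Z$ be the random set of indices with outcome $1$. Then
\[\Pr[i\in Z]=\frac{1-\tr\rho_i^2}{2}\ge\frac{1-\lambda_i}{2},\]
so $\E|Z|\ge d/1536$. The operators $X_i\otimes1+1\otimes X_i$ commute with each other and with all the swaps, and the $i$th of them dominates $1-\Pi_{\{i\}}$. Hence $|Z|\le2d$ always.

Choose $B\subseteq I$ by including each index independently with probability $1/(2d)$. Then
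\[\E_B\big[1-\|\Pi_B(\xi\otimes\xi)\|^2\big]=\Pr[Z\cap B\ne\emptyset]\ge\frac{\E|Z|}{4d}\ge\frac1{6144}.\]
Let $\beta=10^{-7}$. With probability at least $100\beta$, the set $B$ satisfies
\begin{equation}\label{eq:gain}
\|\Pi_B(\xi\otimes\xi)\|^2\le1-100\beta .
\end{equation}

Fix an integer $W=O(1)$ with $2^{-W}\le\beta^3$. Write $\xi=\xi_0+\xi_1$, where $\xi_0$ is now the part on which $X_B\le W$. Expanding $\xi$ in a product basis that extends the center gives
\[\E_B\|\xi_1\|^2\le\binom{d}{W+1}(2d)^{-W-1}\le\beta^3 .\]
So we can fix $B$ such that \eqref{eq:gain} holds and $\|\xi_1\|\le\beta$. Both $\xi_0$ and $\xi_1$ have degree at most $d$, and we set $d'=d$.

If $\|\xi_1\|_\sw\ge2\beta\|\xi\|_\sw$, take $\xi'=\xi_1$. Then $q$ at least doubles, and by (F1), $\kappa$ grows by a factor of at most $(N+1)/(2\beta)$.

Otherwise, $\|\xi_0\|_\sw\ge(1-2\beta)\|\xi\|_\sw$. Since $\|\xi\otimes\xi-\xi_0\otimes\xi_0\|\le2\beta$, inequality \eqref{eq:gain} gives $\|\Pi_B(\xi_0\otimes\xi_0)\|^2\le1-96\beta$.

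Let $Y$ be the projection of $\bigotimes_{i\in B}\mathcal H_i$ onto the subspace where $X_B\le W$. Its range has an orthonormal basis of $R\le(ND)^W$ product vectors. Let $\gamma=\bigotimes_{i\in B}\gamma_i$, where the $\gamma_i$ are independent standard complex Gaussian vectors. Let $\zeta$ be the partial inner product of $\gamma$ with $\xi_0$. It is a vector of degree at most $d$ on $I\setminus B$, and it depends only on $Y\gamma$.

The Gaussian identity $\E(\gamma\gamma^*)^{\otimes2}=2^{|B|}\Pi_B$ gives
\[2^{-|B|}\,\E\|\zeta\|_\sw^4=\|\xi_0\|_\sw^4,\qquad
2^{-|B|}\,\E\|\zeta\|^4\le1-96\beta,\qquad
2^{-|B|}\,\E\|Y\gamma\|^4\le R^2 .\]
We have $(1-2\beta)^4/(1-95\beta)\ge1+80\beta$, and $Y\gamma\ne0$ almost surely. So some $\gamma$ with $Y\gamma\ne0$ satisfies
\[\|\zeta\|_\sw^4\ \ge\ (1+80\beta)\,\|\xi\|_\sw^4\,\big(\|\zeta\|^4+\beta R^{-2}\|Y\gamma\|^4\big).\]

Take $\xi'=\zeta$. The second term on the right shows that $\|\zeta\|_\sw\ge\beta^{1/4}R^{-1/2}\|Y\gamma\|\,\|\xi\|_\sw>0$. The first term shows that $q(\zeta)\ge(1+80\beta)^{1/4}q(\xi)$. Expanding $Y\gamma$ in the product basis and using (F1), we get
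\[\|\zeta\|_\pr\le\sqrt R\,\|Y\gamma\|\,\|\xi_0\|_\pr\le\sqrt R\,\|Y\gamma\|\,(N+1)\,\|\xi\|_\pr .\]
Hence $\kappa(\zeta)\le\beta^{-1/4}R\,(N+1)\,\kappa(\xi)$.
\end{proof}

\begin{lemma}\label{lem:inverse}
If $\|\xi\|\le1$ and $\|\xi\|_\sw\ge\varepsilon>0$, then $\|\xi\|_\pr\ge(\varepsilon/N)^{O(\log ND)}$.
\end{lemma}

\begin{proof}
Iterate Lemma~\ref{lem:step}, starting from $d=N$. The ratio $q/d$ starts at $\varepsilon/N$ or more, and it is at most $1$ while $d\ge1$. So after $O(\log(N/\varepsilon))$ steps we reach a product vector, for which $\kappa=1$. Thus $\kappa(\xi)\ge(ND)^{-O(\log(N/\varepsilon))}$, and $\|\xi\|_\pr\ge\varepsilon\,\kappa(\xi)$.
\end{proof}

\subsection{From Product Vectors to Characters}

Now let $\pi=\bigotimes_i\pi_i$ be a product distribution on $\Sigma^I$, and take $\mathcal H_i=L_2(\pi_i)$. Expectations without a subscript are with respect to $\pi$. A conversion like the following one also appears in~\cite{BKLM}.

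\begin{lemma}\label{lem:bounded}
If $|w|\le1$ and $\|w\|_\sw\ge\varepsilon>0$, then $|\E\,w\overline\chi|\ge(\varepsilon/N)^{O(\log^2ND)}$ for some character $\chi$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:inverse} gives a product $\phi=\prod_i\phi_i$, with $\|\phi_i\|_2=1$, such that $|\E\,w\overline\phi|\ge\delta$. Here $\delta=(\varepsilon/N)^{O(\log ND)}$, and we may assume $\delta\le1/2$. Write $\phi=\chi|\phi|$ for a character $\chi$, and let $a_i=\E|\phi_i|$. Since $|w|\le1$, we have $\prod_ia_i\ge\delta$.

Expand $|\phi|=\sum_{B\subseteq I}U_B$ into the orthogonal terms $U_B=\prod_{i\in B}(|\phi_i|-a_i)\prod_{i\notin B}a_i$. Then
\[\sum_B2^{|B|}\|U_B\|_2^2=\prod_i(2-a_i^2)\le\prod_ia_i^{-2}\le\delta^{-2}.\]
Let $W=\lceil\log(4/\delta^4)\rceil$. The terms with $|B|>W$ sum to a function of $L_2$ norm at most $\delta/2$. So some $B$ with $|B|\le W$ satisfies
\[|\E\,w\overline\chi\,U_B|\ge\delta_1:=\frac{\delta}{2(N+1)^W}.\]

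Since $\|U_B\|_2\le1$, the function $\E[w\overline\chi\mid x_B]$ has $L_2$ norm at least $\delta_1$. It is bounded by $1$, so its $L_1$ norm is at least $\delta_1^2$. Hence some $y\in\Sigma^B$ satisfies
\[\big|\E\,w\overline\chi\,\mathbf 1[x_B=y]\big|\ge\delta_1^2D^{-W}\ge\delta^{O(\log ND)}.\]
Each indicator $\mathbf 1[x_i=y_i]$ is the average of two $\pm1$-valued functions of $x_i$. So $\chi\,\mathbf 1[x_B=y]$ is an average of characters, and one of them has the required correlation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $a$ be the exponent in Lemma~\ref{lem:bounded}, and let $R=(N/\eta)^a$. Suppose $\Phi$ has $L_1(\pi)$ distance more than $\eta$ from the compact convex set $\{F:\|F\|_{\mathrm A}\le R\}$. By duality, some $w$ with $|w|\le1$ satisfies
\begin{equation}\label{eq:sep}
\operatorname{Re}\E\,w\overline\Phi>\eta+R\max_\chi|\E\,w\overline\chi| .
\end{equation}
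Since $\Phi$ is a split function,
\[\eta<|\E\,w\overline\Phi|\le\E_J\|M_J(w)\|_{\mathrm{op}}\le\|w\|_\sw .\]
By Lemma~\ref{lem:bounded}, the maximum in \eqref{eq:sep} is at least $1/R$. So the right side of \eqref{eq:sep} exceeds $1$. The left side is at most $1$, which is a contradiction.
\end{proof}

\end{document}
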